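\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\renewcommand{\IEEEQED}{\IEEEQEDopen}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\allowdisplaybreaks

\begin{document}

\title{Load Balancing with Blocking Queues: Wider Indexability Conditions and a Counterexample for Geometric Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a dispatcher that feeds $N$ parallel servers of capacity $K$ and learns a server's backlog only by selecting it. A server accepts new jobs only when it is empty, and there are no exogenous arrivals. Chadaga and Modiano modeled this system as a restless multi-arm bandit. For Poisson departures, they proved Whittle indexability when $K\le 2$ or the discount factor satisfies $\beta\le 1/2$. We enlarge both ranges in the same model. We prove indexability for $K\le 6$ at every discount factor and service rate, and for $\beta\le(\sqrt5-1)/2$ at every capacity and service rate. For each $\beta<1$, we also prove indexability at every capacity when the service rate is sufficiently small or sufficiently large, and we show that the remaining cases reduce to a single finite capacity. Those cases stay open. Finally, when Poisson departures are replaced by geometric service times, we show that threshold policies remain optimal but indexability can fail for large $K$ and $\beta$ near one.
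\end{abstract}

\section{Introduction}\label{sec:intro}
A load balancer must trade the quality of its decisions against the cost of learning the state of its servers. The join-the-shortest-queue policy \cite{weber} uses every backlog at every decision. Sampling a few servers \cite{mitz}, or letting idle servers announce themselves \cite{jiq}, needs fewer messages. Chadaga and Modiano \cite{cm} recently studied a system with even less feedback, in which only the selected server reports its backlog. The dispatcher then has to act on observations of different ages.

This is a restless multi-arm bandit (RMAB) problem, and the usual low complexity approach to it is the Whittle index policy \cite{whittle}. That policy is defined only if each arm is indexable, meaning that a larger subsidy for idling never makes activation more attractive to the point of reversing a decision to idle. Two server models are treated in \cite{cm}. In the first, every selection refills the queue, and indexability holds for all parameters. In the second, called the blocking model, a server accepts jobs only when it is empty. For this model, \cite{cm} proves threshold optimality, and proves indexability when the capacity satisfies $K\le2$ or the discount factor satisfies $\beta\le1/2$. It also gives numerical evidence for $K=4,6,10$ at $\beta=0.99$.

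Other known results do not settle the blocking model. Indexability has been proved for two-state channels \cite{liuzhao}, for arms that restart upon activation, and for general arms with $\beta<1/2$ \cite{am}. For partially observed arms with many states, Liu \cite{liu} works with a relaxed notion of indexability. Meshram, Krishna and Kaza \cite{mkk} give sufficient conditions for three hidden states, which corresponds to $K=2$ here. The partial conservation laws of Ni\~no-Mora \cite{nino} require a quantity called marginal work to be positive. Establishing such a sign is the main difficulty in the blocking model, because a rejected probe does not reset the arm and the information it reveals changes all later probing times.

In this paper, we reduce the blocking model to the problem of detecting the end of one busy period, and we bound the marginal work in that problem. Write $\mu$ for the service rate. Our contributions, all without exogenous arrivals, are as follows.
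\begin{itemize}
\item For Poisson departures and $K\le6$, we prove indexability for all $\beta$ and $\mu$. This covers the blocking system on which the Whittle policy is simulated in \cite{cm}.
\item For Poisson departures and all $K$ and $\mu$, we prove indexability when $\beta\le(\sqrt5-1)/2$. We also give two explicit conditions that depend on $\mu$.
\item For Poisson departures and each $\beta<1$, we show that indexability at one finite capacity implies it at all capacities. It follows that all capacities are indexable when $\mu$ lies outside a compact subinterval of $(0,\infty)$ that depends on $\beta$.
\item For geometric service times, we construct non-indexable instances with large $K$ and with $\mu$ and $\beta$ near one. Their transition matrices are lower triangular and totally positive, and their optimal policies are of threshold type.
\end{itemize}
We do not decide whether the Poisson model is indexable for all parameters.

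Section \ref{sec:prob} states the model, and Section \ref{sec:relax} derives the reduced single-arm problem. Section \ref{sec:poisson} treats Poisson departures and Section \ref{sec:geo} treats geometric service. Section \ref{sec:conc} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}
We use the blocking model of \cite{cm}. Time is slotted, and server $i\in\{1,\dots,N\}$ has backlog $Q_i(t)\in\{0,\dots,K\}$. In each slot the dispatcher probes one server, indicated by $\pi_i(t)=1$, and observes its backlog. If that server is empty, the probe \emph{succeeds} and $K$ jobs are sent to it. Otherwise the probe \emph{fails} and nothing is sent. Thus
\[
Q_i(t+1)=\big(Q_i(t)+K\pi_i(t)\Ind[Q_i(t)=0]-D_i(t)\big)^+ .
\]
The offered services $D_i(t)$ are independent, and identically distributed over time. The objective is the expected number of dispatched jobs, discounted by $\beta\in(0,1)$.

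We consider two service laws for a given server. Under \emph{Poisson departures}, as in \cite{cm}, $D$ is Poisson with mean $\mu>0$. Under \emph{geometric service}, $D$ is Bernoulli with mean $\mu\in(0,1)$.

Let $X_t$ be the backlog of a server that is never refilled, so that $X_{t+1}=(X_t-D(t))^+$. We define this chain on all non-negative integers, denote its transition matrix by $P$, and write
\[
B:=\beta P,\qquad p_s(j):=P^s(j,0).
\]
Matrices act on functions by $Pf(j)=\sum_iP(j,i)f(i)$. The state of an arm is $(q,\tau)$, where $q\in\{1,\dots,K\}$ is the backlog just after the last probe and $\tau\ge1$ is the time since that probe. In this state the current backlog has law $P^\tau(q,\cdot)$.

\section{Lagrangian Relaxation and the Single-Arm Problem}\label{sec:relax}
Whittle's relaxation gives one problem for each server, in which an idle slot earns a subsidy $\gamma\ge0$. Its Bellman equation is \cite{cm}
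\begin{equation}\label{eq:bellman}
V(q,\tau)=\max\big\{\gamma+\beta V(q,\tau+1),\;P^\tau\widetilde V(q)\big\},
\end{equation}
where $\widetilde V(0)=K+\beta V(K,1)$ and $\widetilde V(j)=\beta V(j,1)$ for $j\ge1$.

Call a state \emph{monotone} if, whenever idling is optimal there for some subsidy, it is optimal there for every larger subsidy. The arm is \emph{indexable} if all of its states are monotone. For $\gamma\ge K$, idling is optimal in every state, so only $\gamma<K$ matters.

\subsection{Reduction to One Busy Period}
Consider a problem that ends at the first successful probe. Each failed probe costs $c\ge0$, and each slot in which the server is empty and not probed costs $1$. Let $J$ be the unique bounded solution of $J(0)=0$ and
\begin{equation}\label{eq:J}
J(j)=c+\min_{1\le k\le\infty}C_k(j),\quad j\ge1,
\end{equation}
where
\[
C_k:=\sum_{s=0}^{k-1}\beta^sp_s+B^kJ,\qquad B^\infty:=0 .
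\]
Existence and uniqueness follow by contraction. Here $C_k(j)$ is the cost of waiting $k$ slots after observing $j$ and then probing.

\begin{proposition}\label{prop:reduce}
There is a continuous increasing bijection $\gamma\mapsto c$ from $[0,K)$ to $[0,\infty)$ such that idling is optimal at $(q,\tau)$ in \eqref{eq:bellman} if and only if $\min_{k>\tau}C_k(q)\le C_\tau(q)$.
\end{proposition}

The proof is in Appendix \ref{app:reduce}. Since \eqref{eq:J} does not involve $K$, whether a given state is monotone does not depend on the capacity.

\subsection{Threshold Optimality}
Define $v:=(I-B)J$ and
\begin{equation}\label{eq:d}
d_\tau:=C_\tau-C_{\tau+1}=\beta^\tau\big(P^\tau v-p_\tau\big).
\end{equation}

\begin{lemma}\label{lem:thr}
Let $c>0$. Under either service law, there are finite thresholds $1\le\tau_1\le\tau_2\le\cdots$ with the following properties for every $q\ge1$.
\begin{enumerate}
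\item[(a)] $(1-\beta)c\le v(q)\le c$, and $v(q)=c$ if $\tau_q=1$.
\item[(b)] $d_\tau(q)$ is positive for $1\le\tau<\tau_q$, non-positive for $\tau=\tau_q$, and negative for $\tau>\tau_q$. Hence $k=\tau_q$ attains the minimum in \eqref{eq:J}, and idling is optimal at $(q,\tau)$ if and only if $d_\tau(q)\ge0$.
\item[(c)] $c\ge p_s(q)\sum_{r=0}^{\tau_q-s-1}\beta^r$ for $1\le s<\tau_q$.
\end{enumerate}
\end{lemma}

For Poisson departures, the threshold structure is Theorem 3 of \cite{cm}. It rests on a single crossing argument of Rosenfield \cite{rosenfield} and an information inequality of Levin \cite{levin}. Appendix \ref{app:thr} uses the same two ideas to prove the form stated here. Parts (a) and (b) imply
\begin{align}
s\ge\tau_j&\ \Rightarrow\ p_s(j)\ge(1-\beta)c\,(1-p_s(j)),\label{eq:odds1}\\
1\le s<\tau_j&\ \Rightarrow\ p_s(j)<c\,(1-p_s(j)).\label{eq:odds2}
\end{align}

\subsection{A Sufficient Condition for Indexability}
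Let $A(j)$ be the expected discounted number of failed probes under the thresholds, counted from a probe that finds backlog $j$. Then $A(0)=0$ and
\[
A(j)=1+B^{\tau_j}A(j),\quad j\ge1 .
\]
In particular $0\le A\le1/(1-\beta)$. Define the \emph{marginal work} $m:=(I-B)A$. The following is a version, for the reduced problem, of the active time conditions in \cite{cm,liuzhao,nino}.

\begin{proposition}\label{prop:crit}
The state $(q,\tau)$ is monotone if $B^\tau m(q)\ge0$ for every $c>0$ at which $\tau\ge\tau_q$.
\end{proposition}
\begin{IEEEproof}
Every choice of waiting times has a cost that is affine in $c$, with slope in $[0,1/(1-\beta)]$. The value $J(j)$ is the minimum of these costs, and the thresholds attain it with slope $A(j)$. So $d_\tau(q)$ is Lipschitz in $c$, with derivative $B^\tau m(q)$ almost everywhere. Wherever $d_\tau(q)<0$ we have $\tau\ge\tau_q$, so this derivative is non-negative. Therefore $d_\tau(q)$ cannot pass from a non-negative to a negative value as $c$ grows.
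\end{IEEEproof}

\section{Blocking Queues with Poisson Departures}\label{sec:poisson}

\subsection{Indexability for Every Discount Factor}
\begin{theorem}\label{thm:six}
With Poisson departures and $K\le6$, the blocking model is indexable for every $\beta\in(0,1)$ and every $\mu>0$.
\end{theorem}

The proof, in Appendix \ref{app:six}, compares the optimal policy with periodic probing at period $\tau_q$. This expresses the marginal work through the Taylor coefficients of $z/(e^z-1)$. The first four coefficients contribute with the right sign, which settles $K\le4$. The next two can contribute with the wrong sign, and we bound their effect using the optimality of the thresholds.

\subsection{Indexability for Larger Capacities}
\begin{theorem}\label{thm:beta}
With Poisson departures, the blocking model is indexable under each of the following conditions:
\begin{enumerate}
\item[(i)] $\beta\le(\sqrt5-1)/2$;
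\item[(ii)] $\beta\le1/\big(1+\sqrt{1-e^{-\mu}}\big)$;
\item[(iii)] $K\le1+(\mu-\ln\beta)/\ln(4/3)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:beta}. The idea behind (i) is as follows. Delaying a probe by one slot gives fresher information, which may trigger extra probes. Each extra probe must have a large enough chance of success to be worth its cost. The sum of these chances is limited, since otherwise the dispatcher with the older information would not have chosen to wait.

The next result shows that, for a fixed discount factor, large backlogs cannot cause a violation.

\begin{theorem}\label{thm:large}
For every $\bar\beta\in(0,1)$ there is an integer $K_0\ge1$ with the following property. With Poisson departures, for all $\beta\le\bar\beta$ and all $\mu>0$, every state $(q,\tau)$ with $q>K_0$ is monotone.
\end{theorem}

The proof is in Appendix \ref{app:large}. It argues by compactness and gives no numerical value for $K_0$.

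\begin{corollary}\label{cor:all}
Consider Poisson departures with $\beta\le\bar\beta$. If the model is indexable at capacity $K_0$, then it is indexable at every capacity for the same $\mu$ and $\beta$. In particular, it is indexable at every capacity if $\mu\le(1-\bar\beta)^2$ or $\mu\ge K_0\ln(4/3)$.
\end{corollary}
\begin{IEEEproof}
Monotonicity of a state does not depend on the capacity, so the first claim follows from Theorem \ref{thm:large}. The two ranges of $\mu$ satisfy conditions (ii) and (iii) of Theorem \ref{thm:beta}, respectively, at capacity $K_0$.
\end{IEEEproof}

\section{Blocking Queues with Geometric Service}\label{sec:geo}
The threshold theorem of \cite{cm} uses two properties of $P$, namely that it is lower triangular and totally positive. One might hope that these properties also give indexability. Under geometric service, $P$ is non-negative and lower bidiagonal, so it has both properties. By Lemma \ref{lem:thr}, thresholds that are non-decreasing in $q$ are again optimal. Nevertheless, they need not be monotone in the subsidy.

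\begin{theorem}\label{thm:counter}
For every sufficiently large integer $n$ there is $\beta_n<1$ such that the blocking model with geometric service is not indexable when $\mu=1-n^{-8}$, $K\ge n^{18}$ and $\beta\in(\beta_n,1)$.
\end{theorem}

The proof is in Appendix \ref{app:counter}. In these instances service is almost deterministic, and an early probe tells the dispatcher almost exactly when the queue will empty. When probes are moderately expensive, the final probe is placed at the predicted time. A single slot without service then makes it fail, so a fresher observation is valuable and the early probe is postponed. When probes are more expensive, the dispatcher adds one slot of margin to the final probe. Freshness now matters much less, and the early probe is sent sooner.

\section{Conclusion}\label{sec:conc}
For blocking queues with Poisson departures and no exogenous arrivals, we extended indexability from $K\le2$ to $K\le6$, and from $\beta\le1/2$ to $\beta\le(\sqrt5-1)/2$. At any fixed discount factor, we also covered all capacities for sufficiently slow or sufficiently fast servers. The Poisson model remains open when $K\ge7$ and neither Theorem \ref{thm:beta} nor Corollary \ref{cor:all} applies. Our counterexample for geometric service shows that a proof for all parameters would have to use more about the Poisson law than triangularity, total positivity and threshold optimality.

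\appendices

\section{Proof of Proposition \ref{prop:reduce}}\label{app:reduce}
Let $R:=\widetilde V-\gamma/(1-\beta)$. From $(q,\tau)$, idling until age $k\in[\tau,\infty]$, then probing and continuing optimally, is worth
\begin{equation}\label{eq:waitvalue}
\gamma/(1-\beta)+\beta^{-\tau}B^kR(q).
\end{equation}
Hence $R(j)=-\gamma+\max_{k\ge1}B^kR(j)$ for $1\le j\le K$. Also
\[
\Gamma:=R(0)=K-\gamma+\beta U(\gamma),
\]
where $U(\gamma):=V(K,1)-\gamma/(1-\beta)$. The function $U$ is the optimal value when idling earns nothing and each probe costs $\gamma$. It is continuous, non-increasing and non-negative, and $U(K)=0$. Therefore
\[
c:=\frac{\gamma}{(1-\beta)\Gamma}
\]
increases continuously and strictly from $0$ to $\infty$ on $[0,K)$.

Let $f:=(1-\beta)\sum_{s\ge0}\beta^sp_s$. Then $f(0)=1$ and $f=(1-\beta)\sum_{s<k}\beta^sp_s+B^kf$. The function $\hat J:=(\Gamma f-R)/((1-\beta)\Gamma)$ vanishes at $0$ and satisfies
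\[
\sum_{s<k}\beta^sp_s+B^k\hat J=\frac{\Gamma f-B^kR}{(1-\beta)\Gamma}.
\]
So $\hat J$ solves \eqref{eq:J} on $\{0,\dots,K\}$, and it equals $J$ there because $P$ is lower triangular. By the last display, maximizing \eqref{eq:waitvalue} over $k$ is the same as minimizing $C_k(q)$. \hfill\IEEEQED

\section{Proof of Lemma \ref{lem:thr}}\label{app:thr}
Put $C_0:=J$. By \eqref{eq:J}, $C_n\ge J-c$ in every state for all $n\ge0$. For $q\ge1$ we have $C_k(q)=BC_{k-1}(q)$, and so $J(q)\ge c+BJ(q)-\beta c$. Taking $k=1$ in \eqref{eq:J} gives $J(q)\le c+BJ(q)$, with equality if $k=1$ is optimal. This proves the bounds in (a), and its last claim follows once (b) is proved.

For (b), let $g_\tau(n)$ be the probability that $n$ services are offered in $\tau$ slots. If $p_\tau(q)=0$, which happens only under geometric service with $\tau<q$, then $d_\tau(q)>0$. Otherwise
\begin{equation}\label{eq:ratio}
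\frac{P^\tau v(q)}{p_\tau(q)}=\sum_{j=1}^q v(j)\Bigg(\sum_{l\ge0}\frac{g_\tau(q+l)}{g_\tau(q-j)}\Bigg)^{-1}.
\end{equation}
Each inner ratio is the product, over $q-j\le n<q+l$, of the factors
\[
\frac{\mu\tau}{n+1}\qquad\text{or}\qquad\frac{\mu}{1-\mu}\cdot\frac{(\tau-n)^+}{n+1},
\]
according to the service law. These factors are non-increasing in $n$ and non-decreasing in $\tau$. Those with $n<q$ increase strictly to infinity with $\tau$. Since $v(j)>0$, the ratio \eqref{eq:ratio} decreases strictly to zero in $\tau$ and is non-decreasing in $q$. Thus $\tau_q:=\min\{\tau\ge1:d_\tau(q)\le0\}$ is finite, is non-decreasing in $q$, and satisfies (b).

For (c), let $T=\tau_q$. Then
\[
0\ge C_T(q)-C_s(q)=B^s(C_{T-s}-J)(q).
\]
The function $C_{T-s}-J$ equals $\sum_{r<T-s}\beta^r$ at $0$ and is at least $-c$ elsewhere, which gives (c). \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:six}}\label{app:six}
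Fix $c>0$, and set $\theta:=\mu-\ln\beta$ and $\zeta:=\mu/\theta<1$. We work with functions on $\{1,\dots,6\}$, extended by zero at $0$. On them, $B=\exp(-\theta(I-\zeta H))$, where $Hf(j):=f(j-1)$ is nilpotent. This formula defines non-negative matrices $B^s$ for all real $s\ge0$. Let $F(s):=B^sA$, with components $F_j(s)$. We show by induction on $q\le6$ that
\begin{equation}\label{eq:claim}
F_q'(s)\le0\quad\text{for all real }s\ge\tau_q .
\end{equation}
Since $B^\tau m(q)=F_q(\tau)-F_q(\tau+1)$, the theorem then follows from Proposition \ref{prop:crit}.

Let $T:=\tau_q$. The induction hypothesis gives $F_j'(T)\le0$ for $j<q$, and $F'(s)=B^{s-T}F'(T)$. So it suffices to prove $F_q'(T)\le0$.

\emph{Step 1: comparison with periodic probing.} Let $M:=(I-B^T)A$. For $j\le q$ we have $\tau_j\le T$, so the induction hypothesis gives
\begin{equation}\label{eq:Mlow}
M(j)=1+F_j(\tau_j)-F_j(T)\ge1 .
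\end{equation}
Put $z:=\theta T$, $Z:=z(I-\zeta H)$ and $\phi(z):=z/(e^z-1)$. Then $-TF'(T)=Ze^{-Z}A=\phi(Z)M$. Expanding in powers of $H$,
\begin{equation}\label{eq:expand}
-TF_q'(T)=\sum_{n=0}^{q-1}w_n\zeta^nM(q-n),
\end{equation}
where $w_n:=(-z)^n\phi^{(n)}(z)/n!$.

\emph{Step 2: the coefficients.} Let $y:=z/2$, $S:=\sinh y$, $\rho:=S/y\ge1$ and $h(y):=y\coth y$, so that $\phi(z)=h(y)-y$. As $\phi$ is positive and decreasing, $w_0,w_1>0$. Moreover,
\[
w_0+w_1=h-yh'=\rho^{-2}.
\]
For $n\ge2$ we have $w_n=(-y)^nh^{(n)}(y)/n!$. Differentiation gives the following, where all sums run over odd $n$:
\begin{align*}
S^3h''&=2(y\cosh y-\sinh y)\ge0,\\
S^4h'''&=3\sinh z-z(2+\cosh z)\\
&=\textstyle\sum_{n\ge5}(3-n)z^n/n!\le0,\\
S^5h^{(4)}&=2y(\cosh3y+11\cosh y)\\
&\qquad-4\sinh3y-12\sinh y\\
&=\textstyle2\sum_{n\ge5}\big[(n-6)3^{n-1}+11n-6\big]y^n/n!,\\
S^6h^{(5)}&=50\sinh z+5\sinh2z\\
&\qquad-z(\cosh2z+26\cosh z+33)\\
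&=\textstyle\sum_{n\ge7}\big[(10-n)2^{n-1}+50-26n\big]z^n/n! .
\end{align*}
Thus $w_2,w_3\ge0$. With \eqref{eq:Mlow} and \eqref{eq:expand}, this proves \eqref{eq:claim} for $q\le4$.

The brackets in the series for $h^{(4)}$ are $-32$, $800$, and positive afterwards. Those for $h^{(5)}$ are $60$, $72$, $-1260$, and negative afterwards, so
\[
S^6h^{(5)}\le\frac{z^7}{84}\Big(1+\frac{z^2}{60}-\frac{7z^4}{2640}\Big)\le1.027\,\frac{z^7}{84}.
\]
Writing $w^-:=\max\{-w,0\}$, we obtain
\begin{equation}\label{eq:wneg}
w_4^-\le\frac{y^4}{45\rho^5}\Big(1-\frac{25}{42}y^2\Big)^+,\qquad
w_5^-\le\frac{y^6}{76\rho^6}.
\end{equation}

\emph{Step 3: upper bounds on $M(1)$ and $M(2)$.} Let $q\in\{5,6\}$. Put
\[
a:=A(1)=\frac1{1-e^{-\theta\tau_1}},\qquad \eta:=(1-e^{-z})a .
\]
The equation for $A(2)$, together with $\tau_2\ge\tau_1$, gives
\[
A(2)=\frac1{1-e^{-\theta\tau_2}}+\zeta\phi(\theta\tau_2)\,a\le2a .
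\]
Since $M(j)\le(1-e^{-z})A(j)$, we have $M(1)\le\eta$ and $M(2)\le2\eta$. We claim that
\begin{equation}\label{eq:eta}
\zeta^3\eta\le3+23\rho\,y^{-5/2}.
\end{equation}
Concavity of $1-e^{-z}$ gives $\eta\le T/\tau_1\le T$, so we may assume $T\ge4$.

First, $d_{\tau_1}(1)\le0$ says that $v(1)\le e^{\mu\tau_1}-1$. By convexity,
\[
e^{\mu\tau_1}-1\le\zeta(e^{\theta\tau_1}-1)=\zeta/(a-1).
\]
Also $v(1)=(1-e^{-\theta})J(1)$ and $J(1)\ge ca$. Hence
\begin{equation}\label{eq:a}
c(1-e^{-\theta})(a-1)^2\le\zeta .
\end{equation}

Second, apply Lemma \ref{lem:thr}(c) with $s:=T-\lceil T/8\rceil$. Then $x:=s/T\in[3/4,7/8]$, and $p_s(q)\ge e^{-\mu s}(\mu s)^6/720$ because $q\le6$. Therefore
\[
c\ge(T-s)\beta^sp_s(q)\ge(T-s)\zeta^6e^{-\theta s}(\theta s)^6/720 .
\]
Using $1-e^{-\theta}\ge\theta e^{-\theta}$, $s+1\le T$ and $x^6(1-x)\ge0.044$, we get
\[
c(1-e^{-\theta})\ge\zeta^6e^{-z}z^7\,\frac{x^6(1-x)}{720}\ge\frac{\zeta^6e^{-z}z^7}{128^2}.
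\]
By \eqref{eq:a}, $a\le1+128\,\zeta^{-5/2}e^{z/2}z^{-7/2}$. Since $(1-e^{-z})e^{z/2}=z\rho$, this gives $\eta\le1+128\,\zeta^{-5/2}\rho z^{-5/2}$. As $128\cdot2^{-5/2}<23$, the claim \eqref{eq:eta} follows.

\emph{Step 4: conclusion.} Equations \eqref{eq:Mlow}--\eqref{eq:eta} give
\begin{align*}
-TF_q'(T)&\ge\zeta\big[\rho^{-2}-\zeta^3\eta\,(2w_4^-+w_5^-)\big]\\
&\ge\zeta\rho^{-2}\big[1-\Psi_4(y)-\Psi_5(y)\big],
\end{align*}
where
\begin{align*}
\Psi_4(y)&:=\frac2{45}\big(3y^4+23y^{3/2}\big)\Big(1-\frac{25}{42}y^2\Big)^+,\\
\Psi_5(y)&:=\frac1{76}\Big(\frac{3y^{10}}{\sinh^4y}+\frac{23y^{13/2}}{\sinh^3y}\Big).
\end{align*}
The functions $y^4(1-\frac{25}{42}y^2)$ and $y^{3/2}(1-\frac{25}{42}y^2)$ peak at $y^2=1.12$ and $y^2=0.72$, with values below $0.42$ and $0.45$. So $\Psi_4<0.52$, and $\Psi_4$ vanishes for $y\ge1.3$.

The functions $y^{10}/\sinh^4y$ and $y^{13/2}/\sinh^3y$ are unimodal. They peak where $y\coth y=5/2$ and $y\coth y=13/6$, that is, at $y\approx2.464$ and $y\approx2.103$, with values below $7.2$ and $2$. So $\Psi_5<0.89$ everywhere, and $\Psi_5(y)\le\Psi_5(1.3)<0.41$ for $y\le1.3$. In both ranges of $y$ we have $\Psi_4+\Psi_5<1$, which proves \eqref{eq:claim} for $q=5,6$. \hfill\IEEEQED

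\section{Proof of Theorem \ref{thm:beta}}\label{app:beta}
Fix $c>0$ and $j\ge1$, and let $k:=\tau_j$. Substituting the equations for $A(j)$ and $A(i)$ into $m(j)=A(j)-BA(j)$ gives
\begin{multline}\label{eq:mid}
m(j)=1-\beta+\beta P(j,0)\\
+\beta\sum_{i=1}^jP(j,i)\big[B^{k-1}A(i)-B^{\tau_i}A(i)\big].
\end{multline}

Start the chain at $X_0=j$, and consider a dispatcher who is told $X_1$. If $0<X_1<j$, it probes at time $1+\tau_{X_1}$ and keeps following the thresholds until a probe succeeds. Otherwise it does nothing. Let $\mathcal S\subseteq\{2,\dots,k-1\}$ be the set of times before $k$ at which it makes a failed probe.

\begin{lemma}\label{lem:extra}
If $m(i)\ge0$ for all $i<j$, then
\[
\big(1-(\beta e^{-\mu})^k\big)\,m(j)\ge1-\beta-\Ex\sum_{t\in\mathcal S}\beta^t .
\]
\end{lemma}
\begin{IEEEproof}
The term $i=j$ in \eqref{eq:mid} equals $\beta e^{-\mu}B^{k-1}m(j)$, which is at least $(\beta e^{-\mu})^km(j)$. Now condition on $X_1=i$ with $0<i<j$. Let $\sigma$ be the time of the first probe at or after $k$, with $\sigma:=k$ if an earlier probe succeeds. This is a bounded stopping time, and
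\[
\beta B^{\tau_i}A(i)=\Ex\Big[\sum_{t\in\mathcal S}\beta^t+\beta^\sigma A(X_\sigma)\Bigm|X_1=i\Big].
\]
By hypothesis, $\beta^tA(X_t)$ is a supermartingale for $t\ge1$. Since $\sigma\ge k$, the conditional mean of $\beta^\sigma A(X_\sigma)$ is at most $\beta B^{k-1}A(i)$. Summing over $i$ in \eqref{eq:mid} proves the lemma.
\end{IEEEproof}

Under (i) or (ii) we show that $\Ex\sum_{t\in\mathcal S}\beta^t\le1-\beta$. Induction on $j$ then gives $m\ge0$, and Proposition \ref{prop:crit} applies.

\emph{Condition (i).} Here $\beta^2\le1-\beta$. We may assume $k\ge3$, since otherwise $\mathcal S$ is empty. A probe made $\tau_i$ slots after observing $i$ succeeds with conditional probability $p_{\tau_i}(i)\ge P^{\tau_i}v(i)$. Its time is known when $i$ is observed. At most one probe succeeds, and a success before time $k$ requires $X_{k-1}=0$. Summing over the probes made before $k$, and using $v(0)=0$ and \eqref{eq:odds2}, we get
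\begin{equation}\label{eq:budget}
\Ex\sum_{t\in\mathcal S}v(X_t)\le p_{k-1}(j)\le c .
\end{equation}
Let $\xi_t:=\beta^t-\beta^3v(X_t)/c$. We claim that on every path
\begin{equation}\label{eq:path}
\sum_{t\in\mathcal S}\xi_t\le\beta^2-\beta^3 .
\end{equation}

Suppose $2\in\mathcal S$. Then $\tau_{X_1}=1$, so every later positive backlog also has threshold $1$. By Lemma \ref{lem:thr}(a), $\xi_t=\beta^t-\beta^3$ on $\mathcal S$, and \eqref{eq:path} holds.

Suppose $2\notin\mathcal S$. By Lemma \ref{lem:thr}(a), $\xi_t\le\beta^t-\beta^3(1-\beta)$ on $\mathcal S$. This is at most $0$ for $t\ge5$ and at most $\beta^4$ for $t=3,4$. If both $3$ and $4$ lie in $\mathcal S$, then $\tau_{X_3}=1$ and $\xi_3=0$. So the sum is at most $\beta^4\le\beta^2-\beta^3$.

Combining \eqref{eq:budget} and \eqref{eq:path} gives $\Ex\sum_{t\in\mathcal S}\beta^t\le\beta^2\le1-\beta$.

\emph{Condition (ii).} The set $\mathcal S$ is empty when $X_1=j$. Hence
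\[
\Ex\sum_{t\in\mathcal S}\beta^t\le(1-e^{-\mu})\frac{\beta^2}{1-\beta}\le1-\beta .
\]

\emph{Condition (iii).} Let $q\le K$ and $\tau\ge\tau_q$. If $\tau\le2$, then $\tau_j\le2$ for all $j\le q$. The sets $\mathcal S$ are then empty, and Lemma \ref{lem:extra} gives $m\ge0$ on $\{1,\dots,q\}$. For any $\tau$, the Poisson probabilities give
\begin{equation}\label{eq:overdue}
B^\tau m(q)=\sum_{j=1}^qB^\tau(q,j)A(j)\Big[1-\beta e^{-\mu}\big(1+\tfrac1\tau\big)^{q-j}\Big].
\end{equation}
If $\tau\ge3$, condition (iii) makes every bracket non-negative. Proposition \ref{prop:crit} completes the proof. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:large}}\label{app:large}
Suppose the theorem is false. By Proposition \ref{prop:crit}, there is a sequence of parameters $(\beta,\mu,c,q,\tau)$ with
\[
\beta\le\bar\beta,\quad q\to\infty,\quad\tau\ge\tau_q,\quad P^\tau m(q)<0 .
\]
All limits below are along this sequence, and we may assume that $c$, $\mu$ and $\tau$ converge in $[0,\infty]$. Some bracket in \eqref{eq:overdue} is negative, so $\mu\tau<q-1$. The central limit theorem then gives $p_\tau(q)\le2/3$ eventually. By \eqref{eq:odds1}, $c$ is bounded.

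\emph{Step 1: a lower bound on the marginal work.} Let $b_s$ be the largest $j$ with $\tau_j\le s$, or $0$ if there is none. It is finite by \eqref{eq:odds1}. The bracket in \eqref{eq:mid} equals $B^{k-1}m(i)$ if $\tau_i=k$, and vanishes if $\tau_i=k-1$. If $\tau_i=s\le k-2$, it is at least $-\beta^s/(1-\beta)$, and then $j>b_{s+1}$ and $i\le b_s$. So on positive states
\[
m\ge1-\beta+Lm-\ell,
\]
where $L$ is a matrix with $0\le L(j,\cdot)\le B^{\tau_j}(j,\cdot)$ and
\[
\ell(j):=\sum_{s\ge1}\frac{\beta^{s+1}}{1-\beta}\,\Ind[j>b_{s+1}]\sum_{i=1}^{b_s}P(j,i).
\]
As $m$ is bounded and $L$ has row sums at most $\beta$, iteration gives $m\ge1-\beta-\sum_{n\ge0}L^n\ell$. The last sum is at most the expected total of $\beta^t\ell(X_t)$ over the probe times of the threshold policy, including time $0$. It is therefore at most $\sum_{t\ge0}B^t\ell$. Starting the chain at $X_0=q$, we obtain
\[
P^\tau m(q)\ge\frac{1-\bar\beta}3-\sum_{s\ge1,\,t\ge0}\frac{\bar\beta^{s+t+1}}{1-\bar\beta}\,\Pb(\mathcal E_{s,t}),
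\]
where
\[
\mathcal E_{s,t}:=\{X_{\tau+t}>b_{s+1},\ 1\le X_{\tau+t+1}\le b_s\}.
\]
We show that $\Pb(\mathcal E_{s,t})\to0$ for fixed $s$ and $t$. Dominated convergence then contradicts $P^\tau m(q)<0$. Below, $D$ is the service offered between times $\tau+t$ and $\tau+t+1$.

\emph{Step 2: the case $c\to0$.} We use the following fact. If a Poisson mean is bounded away from zero, then so is the probability of exceeding it by any fixed number of standard deviations. This is clear for bounded means, and follows from the central limit theorem for large means.

Suppose $\Pb(\mathcal E_{s,t})\ge\kappa>0$ along a subsequence. Then $b_s\ge1$ and $\Pb(D\ge\Delta)\ge\kappa$, where $\Delta:=b_{s+1}+1-b_s\ge1$. Markov's and Chebyshev's inequalities give $\mu\ge\kappa$ and $\Delta\le\mu+\sqrt{\mu/\kappa}$. Let $u:=\lceil\sqrt\mu\,\rceil$. By the fact above, $\Pb(D\ge\Delta+u)\ge\kappa'$ for some constant $\kappa'>0$. With $p_s(j):=1$ for $j\le0$, \eqref{eq:odds2} gives
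\begin{equation}\label{eq:smallc}
c\ge p_{s+1}(b_{s+1}+1)\ge\kappa'p_s(b_s-u).
\end{equation}
So $p_s(b_s-u)\to0$, and the same fact forces $(b_s-u-\mu s)/\sqrt\mu\to\infty$. Comparing Poisson probabilities term by term shows that $p_s(j-1)\ge\frac{j}{\mu s}p_s(j)$. Hence
\[
\frac{p_s(b_s-u)}{p_s(b_s)}\ge\Big(\frac{b_s-u}{\mu s}\Big)^u\ge\frac{b_s-u-\mu s}{s\sqrt\mu}\to\infty .
\]
By \eqref{eq:smallc}, $p_s(b_s)=o(c)$. This contradicts \eqref{eq:odds1}.

\emph{Step 3: the case $\lim c>0$.} By \eqref{eq:odds1}, $p_\tau(q)$ and $p_s(b_s)$ are bounded away from $0$. By \eqref{eq:odds2}, $p_{s+1}(b_{s+1}+1)$ is bounded away from $1$. Chebyshev's inequality gives a constant $\Lambda$ such that
\begin{gather*}
q\le\mu\tau+\Lambda\sqrt{\mu\tau},\qquad b_s\le\mu s+\Lambda\sqrt\mu,\\
b_{s+1}\ge\mu(s+1)-\Lambda\sqrt\mu .
\end{gather*}
In particular $\mu\tau\to\infty$. Fix $r>0$. The event $D>\mu+r\sqrt\mu$ has probability at most $r^{-2}$. Outside it, $\mathcal E_{s,t}$ implies
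\begin{equation}\label{eq:window}
X_{\tau+t}>0,\quad|X_{\tau+t}-\mu(s+1)|\le(\Lambda+r)\sqrt\mu .
\end{equation}

If $\tau\to\infty$, each positive value of $X_{\tau+t}$ has probability $O((\mu\tau)^{-1/2})$. So \eqref{eq:window} has probability $O((1+\sqrt\mu)/\sqrt{\mu\tau})\to0$.

If $\tau$ is bounded, then $\mu\to\infty$ and $\Ex X_{\tau+t}\le\Ex X_\tau\le(\Lambda+1)\sqrt{\mu\tau}$. So the probability of \eqref{eq:window} tends to zero by Markov's inequality.

In both cases $\limsup\Pb(\mathcal E_{s,t})\le r^{-2}$, and $r$ is arbitrary. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:counter}}\label{app:counter}
Set
\[
\epsilon:=1-\mu=n^{-8},\quad c_1:=n^2,\quad c_2:=n^4,\quad\tau:=n^{18}.
\]
We find $q\le\tau$ such that, for all $\beta$ near one,
\begin{equation}\label{eq:goal}
P^\tau v(q)\big|_{c=c_1}>p_\tau(q)>P^\tau v(q)\big|_{c=c_2}.
\end{equation}
By \eqref{eq:d} and Lemma \ref{lem:thr}(b), idling at $(q,\tau)$ is then optimal at $c_1$ and not at $c_2>c_1$. By Proposition \ref{prop:reduce}, this state is not monotone for any $K\ge q$.

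\emph{Step 1: passing to $\beta=1$.} Fix $n$ and $c$. By \eqref{eq:odds2}, each $\tau_j$ has a bound $\bar k_j$ that does not depend on $\beta$. Solving \eqref{eq:J} for $J(j)$ gives
\[
J(j)=\min_{1\le k\le\bar k_j}\frac{c+\sum_{s<k}\beta^sp_s(j)+\sum_{i<j}B^k(j,i)J(i)}{1-(\beta\epsilon)^k}.
\]
By induction on $j$, each $J(j)$ converges as $\beta\to1$. The limit satisfies \eqref{eq:J} with $\beta=1$ and finite $k$, and it inherits $0\le v\le c$. The inequalities \eqref{eq:goal} are strict and involve finitely many states, so it suffices to prove them for the limit. From now on $\beta=1$, and
\begin{equation}\label{eq:vdiff}
v(j)=(1-\epsilon)\big(J(j)-J(j-1)\big)\in[0,c].
\end{equation}
In particular, $J$ is non-decreasing.

\emph{Step 2: estimates of $J$.} For $j\ge1$ let $r_j:=1-(1-\epsilon)^j$. Then $p_s(j)=0$ for $s<j$, $p_j(j)=1-r_j$, and $1-p_{j+1}(j)\le(j\epsilon)^2$. We have $C_k(j)\ge cr_j$ for $k\le j$, and $C_k(j)\ge1-r_j$ for $k>j$. Trying $k=j$ and $k=j+1$ for the upper bound, we obtain
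\[
c+\min\{cr_j,1-r_j\}\le J(j)\le\min\Big\{\frac c{1-r_j},\frac{c+1}{1-(j\epsilon)^2}\Big\}
\]
whenever $j\epsilon<1$. Let $j_1:=\lfloor n^5\ln n\rfloor$. Since $r_j=j\epsilon+O((j\epsilon)^2)$, the following hold uniformly as $n\to\infty$. At $c=c_1$ and for $1\le j\le j_1$,
\begin{equation}\label{eq:J1}
J(j)=c_1+jn^{-6}+O(n^{-4}\ln^2n).
\end{equation}
At $c=c_2$ and for $2n^4\le j\le j_1$,
\begin{equation}\label{eq:J2}
J(j)=c_2+1+O(n^{-2}\ln^2n).
\end{equation}

\emph{Step 3: the state.} Let $Y$ be the number of slots without service among $\tau$ slots. It is binomial, with mean $n^{10}$ and variance $(1-\epsilon)n^{10}$. Let $z$ be the smallest integer with $\Pb(Y\le z)\ge n^{-13/2}$, and put $j_0:=n^{10}-z$. For large $n$, the central limit theorem and the Chernoff bound give $0<j_0\le n^5\sqrt{13\ln n}$.

Take $q:=\tau-z$. From $X_0=q$ we have $X_\tau=(Y-z)^+$. Thus
\[
p:=p_\tau(q)=\Pb(Y\le z),\quad\nu_j:=P^\tau(q,j)=\Pb(Y=z+j)
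\]
for $j\ge1$. For $|l-z|\le n^{9/2}$,
\[
\frac{\Pb(Y=l+1)}{\Pb(Y=l)}=\frac{(\tau-l)\epsilon}{(l+1)(1-\epsilon)}=1+O\big(n^{-5}\sqrt{\ln n}\big).
\]
So the point masses in this range agree up to a factor $1+o(1)$. At least $n^{9/2}$ of them contribute to $p$, so each is $O(pn^{-9/2})$. Together with the minimality of $z$, this gives
\begin{equation}\label{eq:p}
p\sim n^{-13/2},\qquad\max_{1\le j\le2n^4}\nu_j=O(pn^{-9/2}).
\end{equation}
The local limit theorem for the binomial law gives $\nu_j=O(n^{-5})$ for all $j\ge1$, and $\nu_j=\Omega(n^{-5})$ for $j_0<j\le j_0+n^5$.

\emph{Step 4: the two inequalities.} At $c=c_1$, keep only the terms $j_0<j\le j_0+n^5$ of $P^\tau v(q)=\sum_j\nu_jv(j)$. By \eqref{eq:vdiff} and \eqref{eq:J1},
\[
P^\tau v(q)\ge\Omega(n^{-5})\big(J(j_0+n^5)-J(j_0)\big)=\Omega(n^{-6}),
\]
which exceeds $p$ for large $n$.

At $c=c_2$, split the sum into three ranges and use \eqref{eq:vdiff}, \eqref{eq:J2} and \eqref{eq:p}. The range $j\le2n^4$ contributes
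\[
O(pn^{-9/2})\,J(2n^4)=O(pn^{-1/2}).
\]
The range $2n^4<j\le j_1$ contributes
\[
O(n^{-5})\big(J(j_1)-J(2n^4)\big)=O(n^{-7}\ln^2n).
\]
The range $j>j_1$ contributes at most $c_2\Pb(Y>z+j_1)\le n^4e^{-\Omega(\ln^2n)}$, by the Chernoff bound. All three are $o(p)$, which proves \eqref{eq:goal} for large $n$. \hfill\IEEEQED

\end{document}
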